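# A Finite and Fully Abstract Denotation for a Class of Release-Acquire Code-Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dodds, Batty and Gotsman gave two denotations for loop-free code-blocks on an axiomatic release-acquire model. One is fully abstract but infinite, and the other is finite but rejects some valid transformations. We give a denotation that is both finite and fully abstract. It applies to blocks built from loads, stores, fences, local assignments and conditionals, when the block produced by the transformation executes at most one fence. If neither block loads a variable after storing to it, the denotation characterises refinement in all contexts. Otherwise it characterises refinement in the contexts that apply no store-conditional to such variables. Validity is therefore decidable in both cases. We prove that it is coNEXPTIME-complete, and $\Pi_2^p$-complete when the blocks use a fixed number of shared variables. The lower bounds hold for blocks that only load, in unrestricted contexts. Blocks with LL-SC and programs with non-atomic accesses are not covered.

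## 1 Introduction

*Context and objectives.* A peephole optimisation replaces a block $B_2$ by a block $B_1$ without inspecting the surrounding program. It is valid if no context can observe anything new. On relaxed memory this is hard to decide even for a few instructions, because a context may have any number of threads, each with its own view of memory.

Dodds, Batty and Gotsman [6] studied this problem for the release-acquire fragment of C11, with sequentially consistent fences and load-link/store-conditional (LL-SC). Their Theorems 1 and 2 characterise validity by an infinite set of histories. Their Theorems 3 and 4 give a finite denotation that is sound but incomplete: it rejects even the removal of an unused load [6, §D]. Neither gives a decision procedure. We ask when finiteness and full abstraction can be had together, and at what cost.

*Approach.* We replace the partial orders of [6] by words. A *trace* lists the writes that a block learns of, together with the stores and fences that it exposes. A block matches a trace if its actions can be *scheduled* on it. A schedule may lag behind the trace when reading and run ahead of it when writing.

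Every execution of a block in our class yields a trace, and every trace has a context that tests for it. If the environment returns memory to an earlier state, removing the intervening writes can only make a trace harder to match. This leaves finitely many minimal traces.

*Contributions.* Our results concern blocks without LL-SC, where $B_1$ executes at most one fence.

First, we give a finite denotation that is adequate and fully abstract (Theorems 1–3 and Corollary 4). If neither block loads a variable after storing to it, the denotation decides exactly the refinement relation of [6], whose contexts use LL-SC and fences freely. This case includes 21 of the 23 transformations in [6, Fig. 9], among them both on which the tool of [6] timed out. For the remaining blocks, it decides refinement in the contexts that apply no SC to the variables that are stored to and then loaded. In particular, it decides refinement in the language without LL-SC.

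Second, we determine the complexity of these problems (Theorem 5). We also show that refuting a transformation can require exponentially many context writes, even if both blocks only load (Theorem 6).

The proofs use the language and memory model of [6], but none of its theorems.

## 2 Target Language and Observation

### 2.1 Language Syntax

The language is that of [6, §3]:

$$C ::= l := E \mid \mathtt{store}(x,l) \mid l := \mathtt{load}(x) \mid l := \mathtt{LL}(x) \mid l' := \mathtt{SC}(x,l) \mid \mathtt{fence} \mid C \parallel C \mid C;C \mid \mathtt{if}\,(l)\,\{C\}\,\mathtt{else}\,\{C\} \mid \{-\}$$

Values come from a finite set $\mathsf{Val}$ containing 0 and 1. Each thread has its own copy of a finite set $\mathsf{LVar}$ of local variables, at least one of which is writable. Expressions include constants and equality tests, and can be evaluated in polynomial time. There are infinitely many global variables, and at least one is *observable*.

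An SC is paired with the latest preceding LL of its thread on the same variable. It may always fail, in which case it has no effect on memory. Below, an SC action means a successful one.

A *context* is a program with one hole $\{-\}$. A *block* has no hole, no parallel composition and no access to observable variables. A *run* of a block is a triple $(\sigma,\beta_1\dots\beta_m,\sigma')$. It consists of the initial local state, the actions performed for some choice of loaded values, and the final local state.

### 2.2 Memory Model

An execution consists of actions, the program order $\mathsf{sb}$, a reads-from relation $\mathsf{rf}$, and a total order $\mathsf{mo}$ on the writes to each variable. Each read takes its value from exactly one write to its variable. We use three conventions.

- Each variable has an initial write of 0, which happens before all non-initial actions. This absorbs the axiom RFVAL of [6]. Atomicity applies also to an LL that reads an initial value.
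- In [6] a fence is an LL-SC pair on a reserved variable. We contract the pair to one action. Atomicity then says that the fences are totally ordered, and that this order is part of happens-before.
- Markers $\mathsf{call}$ and $\mathsf{ret}$ are placed in $\mathsf{sb}$ immediately around the block.

Happens-before, $\mathsf{hb}$, is the transitive closure of $\mathsf{sb}$, $\mathsf{rf}$, the fence order and the edges from initial writes. Put $\mathsf{org}(a)=a$ for a write $a$. For a read $a$, let $\mathsf{org}(a)$ be the write it reads. The validity axioms are:

- **ACYC:** $\mathsf{hb}$ is irreflexive.
- **COH:** if $u$ is a write to the variable of $a$ and $u\ \mathsf{hb}\ a$, then $u\le_{\mathsf{mo}}\mathsf{org}(a)$.
- **ATOM:** each SC is the immediate $\mathsf{mo}$-successor of the write read by its LL.

COH combines HBvsMO and COHERENCE of [6]. It implies that a read takes the $\mathsf{mo}$-greatest write to its variable that happens before it.

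### 2.3 Observational Refinement

An execution $Z$ *matches* $X$ if they have the same actions on observable variables, and $\mathsf{hb}(Z)\subseteq\mathsf{hb}(X)$ on those actions. As in [6], $B_1\preccurlyeq_{\mathsf{bl}}B_2$ means that, for every context $C$, each execution of $C(B_1)$ is matched by one of $C(B_2)$. The transformation $B_2\rightsquigarrow B_1$ is then *valid*.

Fix a finite nonempty set $V$ of non-observable global variables, containing those that the blocks load or store. Fix also a subset $P\subseteq V$.

- A *$P$-context* is a context with no SC on a variable in $P$. We write $B_1\preccurlyeq^P B_2$ for refinement in all $P$-contexts.
- A block is *$P$-simple* if it contains no LL or SC, and no run of it loads a variable outside $P$ after storing to that variable.

The two extreme choices are of most interest. For $P=\emptyset$, the relation $\preccurlyeq^P$ is $\preccurlyeq_{\mathsf{bl}}$. For $P=V$, every block without LL-SC is $P$-simple.

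## 3 Denotations of Code-Blocks

### 3.1 Traces

A *trace* is a tuple $T=(\sigma,\mu,e_1\dots e_N,\sigma')$. Here $\sigma$ and $\sigma'$ are local states, and $\mu:V\to\mathsf{Val}$ is the memory on entry. Each *letter* $e_t$ is one of:

- $\mathsf{env}(x,v)$, a write by the environment;
- $\mathsf{st}(x,v)$, a store that the block must expose;
- $\mathsf{fc}$, a point at which the block may fence.

A trace has at most one $\mathsf{fc}$. For $x\notin P$, no $\mathsf{env}$ letter on $x$ follows an $\mathsf{st}$ letter on $x$.

The *slots* of $x$ are 0 and the positions of the letters on $x$. Slot 0 has value $\mu(x)$, and any other slot has the value of its letter. A slot is *own* if its letter is $\mathsf{st}$, and *external* otherwise. For $0\le t\le N+1$, let $\mathsf{last}(t,x)$ be the greatest slot of $x$ that is at most $t$, and let $\mathsf{mem}(t,x)$ be its value.

The *checkpoints* of $T$ are the positions of the $\mathsf{st}$ and $\mathsf{fc}$ letters, together with $N+1$.

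### 3.2 Schedules

Consider a run $(\sigma,\beta_1\dots\beta_m,\sigma')$ with the same local states as $T$. A *schedule* of the run on $T$ assigns to each action $\beta_i$:

- a *time* $t_i\in\{0,\dots,N+1\}$;
- a *deadline* $d_i\ge t_i$, which is a checkpoint;
- a slot $z_i$ of $x_i$, if $\beta_i$ is a load or store on $x_i$.

The time measures what the block has learned. The deadline says when the context can learn of the action. The slot locates the action in modification order. Times and deadlines must be nondecreasing in $i$, and the following conditions must hold.

**(S1)** $\mathsf{last}(t_i,x_i)\le z_i\le\mathsf{last}(d_i,x_i)$. If $i<j$ and $x_i=x_j$, then $z_i\le z_j$.

**(S2)** Let $\beta_i$ be a load. If an earlier store to $x_i$ has slot $z_i$, the load is *local* and returns the value of the latest such store. Otherwise $z_i=\mathsf{last}(t_i,x_i)$, this slot is external, and the load returns its value.

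**(S3)** Let $c$ be a checkpoint and $x\in V$. Consider the stores to $x$ with slot $\mathsf{last}(c,x)$ and deadline at most $c$. If there are any, the latest has value $\mathsf{mem}(c,x)$. If the slot is own, there is at least one.

**(S4)** A store to a variable outside $P$ has $z_i=d_i$, so its slot is own. For a fence, $t_i$ and $d_i$ both equal the position of an $\mathsf{fc}$ letter.

### 3.3 Comparing Denotations

Let $\mathsf{Tr}(B)$ be the set of traces on which some run of $B$ has a schedule.

**THEOREM 1 (ADEQUACY).** *Let $B_1,B_2$ be $P$-simple, and let each run of $B_1$ have at most one fence. Then $\mathsf{Tr}(B_1)\subseteq\mathsf{Tr}(B_2)\implies B_1\preccurlyeq^P B_2$.*

**THEOREM 2 (FULL ABSTRACTION).** *Let $B_1,B_2$ be $P$-simple. Then $B_1\preccurlyeq^P B_2\implies\mathsf{Tr}(B_1)\subseteq\mathsf{Tr}(B_2)$.*

The proofs are in §A and §B. For $P=V$, the contexts built in §B contain no LL or SC. Under the hypotheses of Theorem 1, the relation $\preccurlyeq^V$ is therefore also refinement in the language without LL-SC.

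### 3.4 Example Transformations

Take $P=\emptyset$. Removing an unused load is valid, since the load can be scheduled at time 0 in slot 0.

Next consider the two transformations that timed out in [6], with $x\ne y$ and $l\ne m$:

$$l:=\mathtt{load}(x)\ \rightsquigarrow\ l:=\mathtt{load}(y);\ l:=\mathtt{load}(x)$$

$$\mathtt{store}(y,m);\ l:=\mathtt{load}(x)\ \rightsquigarrow\ l:=\mathtt{load}(x);\ \mathtt{store}(y,m)$$

For the first, drop the load of $y$ from the schedule. For the second, keep both slots, and give both actions the time of the load and the deadline of the store. Such transformations are known to be valid (see [7]), and schedules give short proofs of this.

The parameter $P$ matters. Consider

$$l:=\mathtt{load}(x);\ \mathtt{store}(x,l)\ \rightsquigarrow\ l:=\mathtt{load}(x).$$

If $x\in P$, the store can copy the time, deadline and slot of the load, so refinement holds. If $x\notin P$, then (S4) requires an $\mathsf{st}$ letter, so refinement fails on a trace with no letters.

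## 4 A Finite Denotation

A *loop* in $T$ is an interval $(s,s']$ of positions, with $0\le s<s'\le N$, that holds only $\mathsf{env}$ letters and satisfies $\mathsf{mem}(s,\cdot)=\mathsf{mem}(s',\cdot)$. Write $T'\le T$ if $T'$ results from $T$ by deleting zero or more loops in turn. The *denotation* of $B$ is

$$[\![B]\!]\ \triangleq\ \text{the set of }\le\text{-minimal elements of }\mathsf{Tr}(B).$$

**THEOREM 3 (FINITENESS).** *Let $B$ be a block without LL-SC whose runs have at most $n$ actions. Then $\mathsf{Tr}(B)$ is the upward closure of $[\![B]\!]$ under $\le$. Every trace in $[\![B]\!]$ has fewer than $(3n+2)\,|\mathsf{Val}|^{|V|}$ letters. Hence $[\![B]\!]$ is finite and computable.*

The proof is in §C. Combining the three theorems gives our main result.

**COROLLARY 4.** *Let $B_1,B_2$ be $P$-simple, and let each run of $B_1$ have at most one fence. Then*

$$B_1\preccurlyeq^P B_2\iff\forall T_1\in[\![B_1]\!].\ \exists T_2\in[\![B_2]\!].\ T_2\le T_1 .$$

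*If each run of $B_2$ also has at most one fence, then the blocks refine each other exactly when $[\![B_1]\!]=[\![B_2]\!]$.*

Once $V$ and $P$ are fixed, the denotation of a block does not depend on the block with which it is compared.

## 5 The Cost of Verification

Fix $\mathsf{Val}$. An instance of the *validity problem* consists of $P$ and two blocks satisfying the hypotheses of Corollary 4. The question is whether $B_1\preccurlyeq^P B_2$.

**THEOREM 5 (COMPLEXITY).** *The validity problem is coNEXPTIME-complete. For every fixed bound $|V|\le q$ with $q\ge1$, it is $\Pi_2^p$-complete. Both lower bounds hold for $\preccurlyeq_{\mathsf{bl}}$, on blocks whose only memory actions are loads.*

**THEOREM 6 (LARGE CONTEXTS ARE NECESSARY).** *For every $k\ge1$ there are blocks $B_1,B_2$, with $O(k)$ instructions and no memory actions other than loads, such that $B_1\not\preccurlyeq_{\mathsf{bl}}B_2$. Yet for every context $C$, each execution of $C(B_1)$ with fewer than $2^{k+1}$ context writes is matched by an execution of $C(B_2)$.*

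The proofs are in §D. The finite denotation of [6] needs only contexts whose size is proportional to the block. Theorem 5 shows that its incompleteness cannot be repaired at comparable cost. Unless PSPACE = NEXPTIME, no criterion that can be checked in polynomial space is both adequate and fully abstract for $\preccurlyeq_{\mathsf{bl}}$.

## 6 Related Work

The closest work is [6]. Its results apply to more programs than ours, since they allow arbitrary blocks and extend to non-atomics. On our class of blocks, we obtain its two separate guarantees from a single denotation. Our test contexts reuse its watchdog variables [6, §8] to prescribe happens-before.

Trace semantics for shared variables goes back to Brookes [3]. Svyatlovskiy, Mermelstein and Lahav [14] use traces of program and environment writes, and prove full abstraction for loop-free code under sequential consistency. Our traces have a similar form. The gap between times and deadlines resembles the store buffering in the TSO semantics of Jagadeesan, Petri and Riely [8]. Arranging the causal past of one thread as a sequence is familiar from causal memory [2].

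Dvir, Kammar and Lahav [7] give an adequate trace semantics for a much richer release-acquire language. Cho et al. [4] give sound sequential reasoning for optimisations, and Vafeiadis et al. [15] analyse individual C11 transformations. We know of no earlier decision procedure, or tight complexity bound, for contextual refinement under release-acquire.

Whole-program reachability under release-acquire is undecidable [1], even without read-modify-writes [5]. Those results concern programs with loops. Our blocks are loop-free, and the difficulty comes from quantifying over contexts.

Our lower bound combines three known ingredients. They are long induced paths in the hypercube [9], Lamport's technique of reading a multi-digit value in opposite directions [11], and succinct graph problems [10, 12].

## 7 Conclusions

For $P$-simple blocks, with at most one fence in each run of the resulting block, validity in all $P$-contexts reduces to comparing finite sets of words. The problem is coNEXPTIME-complete, and the number of shared variables accounts for the exponential cost.

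We have not obtained such a characterisation for the whole language of [6]. The cases left out are LL-SC inside blocks, non-atomics, several fences in $B_1$, and contexts that apply SC to a variable that a block stores to and then loads.

## References

1. P. A. Abdulla, J. Arora, M. F. Atig, S. N. Krishna. Verification of programs under the release-acquire semantics. PLDI 2019.
2. M. Ahamad, G. Neiger, J. E. Burns, P. Kohli, P. W. Hutto. Causal memory: definitions, implementation, and programming. *Distributed Computing* 9(1), 1995.
3. S. Brookes. Full abstraction for a shared-variable parallel language. *Information and Computation* 127(2), 1996.
4. M. Cho, S.-H. Lee, D. Lee, C.-K. Hur, O. Lahav. Sequential reasoning for optimizing compilers under weak memory concurrency. PLDI 2022.
5. G. K. Conrado, A. Pavlogiannis. On the decidability of verification under release/acquire. POPL 2027. arXiv:2604.13683.
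6. M. Dodds, M. Batty, A. Gotsman. Compositional verification of compiler optimisations on relaxed memory. ESOP 2018. arXiv:1802.05918.
7. Y. Dvir, O. Kammar, O. Lahav. A Brookes-style denotational semantics for release/acquire concurrency. *TOPLAS* 47(2), 2025.
8. R. Jagadeesan, G. Petri, J. Riely. Brookes is relaxed, almost! FoSSaCS 2012.
9. W. H. Kautz. Unit-distance error-checking codes. *IRE Transactions on Electronic Computers* EC-7, 1958.
10. P. G. Kolaitis, C. H. Papadimitriou. Why not negation by fixpoint? *JCSS* 43(1), 1991.
11. L. Lamport. Concurrent reading and writing. *CACM* 20(11), 1977.
12. C. H. Papadimitriou, M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71(3), 1986.
13. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3(1), 1976.
14. M. Svyatlovskiy, S. Mermelstein, O. Lahav. Compositional semantics for shared-variable concurrency. PLDI 2024.
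15. V. Vafeiadis, T. Balabonski, S. Chakraborty, R. Morisset, F. Zappa Nardelli. Common compiler optimisations are invalid in the C11 memory model and what we can do about it. POPL 2015.

## A Proof of Theorem 1 (adequacy)

An *open execution* $Y$ of a context $C$ is defined like an execution that reaches the hole, with two changes.

- The hole contributes an arbitrary sequence of stores to $V$ and fences, called the *own* actions, and an arbitrary exit state.
- The role of $\mathsf{hb}$ in the axioms is played by a strict partial order $\prec$ that contains $\mathsf{hb}$. We write $\preceq$ for its reflexive closure.

Suppose $B$ has no LL-SC, and take an execution of $C(B)$ that reaches the hole. Deleting the loads of the block gives an open execution, in which $\prec$ is the restriction of $\mathsf{hb}$.

Suppose that a trace $T$ has the entry and exit states of $Y$, and that its $\mathsf{st}$ and $\mathsf{fc}$ letters list the own actions of $Y$ in order. For a checkpoint $c\le N$, let $a_c$ be the corresponding own action, and put $a_{N+1}=\mathsf{ret}$. We say that $T$ *describes* $Y$ if, in addition, there are writes $w(z,x)$ and sets $D_0\subseteq\dots\subseteq D_{N+1}$ with the following properties.

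**(D1)** For each slot $z$ of $x$, the action $w(z,x)$ writes the value of that slot to $x$. It is $a_z$ if the slot is own, and is not an own action otherwise. The map $z\mapsto w(z,x)$ is strictly increasing in $\mathsf{mo}$.

**(D2)** Each $D_t$ is downward closed under $\prec$, and $\mathsf{call}\in D_0$. For a checkpoint $c$, we have $D_c=\{u\ne\mathsf{ret}\mid u\preceq a_c\}$.

**(D3)** $w(\mathsf{last}(t,x),x)\in D_t$. It is the $\mathsf{mo}$-greatest write to $x$ in $D_t$, except possibly when $x\notin P$ and $\mathsf{last}(t,x)$ is own.

**LEMMA 7 (LINEARISATION).** *Let $B$ be $P$-simple, with at most one fence in each run. Let $X$ be an execution of $C(B)$ that reaches the hole. Then some $T\in\mathsf{Tr}(B)$ describes the open execution obtained from $X$. Its $\mathsf{env}$ letters correspond to distinct context writes.*

*Proof.* Let $\alpha_1,\dots,\alpha_m$ be the actions of the block. The $\mathsf{hb}$-downsets of $\mathsf{call},\alpha_1,\dots,\alpha_m,\mathsf{ret}$ are nested. List the downset of $\mathsf{ret}$ in an order that extends $\mathsf{hb}$ and makes each of these downsets an initial segment.

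Call a listed write *fresh* if it is $\mathsf{mo}$-greater than all earlier listed writes to its variable. The stores of the block are fresh, by COH. In any initial segment, the $\mathsf{mo}$-greatest write to $x$ is the last fresh write to $x$.

Let $w(0,x)$ be the last fresh write to $x$ before $\mathsf{call}$, and let $\mu(x)$ be its value. The letters of $T$ are, in list order:

- the stores and the fence of the block;
- the fresh context writes to $V$ after $\mathsf{call}$, omitting those to a variable $x\notin P$ that follow a store of the block to $x$.

Let $D_0$ be the segment ending at $\mathsf{call}$, let $D_t$ be the segment ending at letter $t$, and let $D_{N+1}$ be the whole list without $\mathsf{ret}$. Remove the loads of the block from each set. Then (D1)–(D3) hold.

Let $t_i$ be the number of letters up to and including $\alpha_i$ in the list. Let $d_i$ be the first checkpoint whose action is $\alpha_i$ or follows it. Put $z_i=\mathsf{last}(t_i,x_i)$.

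A store or fence has $t_i=d_i$ equal to the position of its own letter. Thus each own slot holds exactly one store, and external slots hold none. This gives (S1), (S3) and (S4).

A load $\alpha_i$ reads the last fresh write to $x_i$ before it. That write was not omitted, since $B$ is $P$-simple. So it is $w(z_i,x_i)$, which gives (S2). ∎

**LEMMA 8 (SUBSTITUTION).** *Let $T$ describe an open execution $Y$ of a $P$-context $C$. Let $B$ be $P$-simple, with $T\in\mathsf{Tr}(B)$. Then $C(B)$ has an execution $Z$ with the same context actions as $Y$, on which $\mathsf{hb}(Z)\subseteq{\prec}$.*

*Proof.* Fix a run $\beta_1\dots\beta_m$ of $B$ with a schedule on $T$. For a non-own action $v$ of $Y$, let $\mathsf{lev}(v)$ be the greatest checkpoint $c$ with $a_c\preceq v$, or 0 if there is none.

*Construction.* Insert the stores of $B$ to $x$ that have slot $z$ directly after $w(z,x)$ in $\mathsf{mo}$, in program order. Insert the fences of $B$ directly after the own fence in the fence order. Then delete the own actions of $Y$.

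A local load reads the store named in (S2). Any other load $\beta_i$ reads $w(z_i,x_i)$.

Let $r$ be a context read with origin $u$ in $Y$, and put $c=\mathsf{lev}(r)$. If some store inserted at $u$ has deadline at most $c$, then $r$ reads the latest such store. Otherwise $r$ still reads $u$. If $u=a_z$ is own, then $z\le c$, and (S3) at checkpoint $z$ shows that the first case applies.

In the first case, write $u=w(z,x)$. By (S1), $z\le\mathsf{last}(c,x)$. The write $w(\mathsf{last}(c,x),x)$ lies in $D_c$, and so precedes $r$. COH in $Y$ therefore gives $z=\mathsf{last}(c,x)$. By (S3), the value of $r$ is unchanged. So the context has the same thread-local behaviour in $Y$ and $Z$.

*Acyclicity.* For non-own actions $u,v$ of $Y$, define

$$u\sqsubset v\iff u\prec v,\qquad \beta_i\sqsubset\beta_j\iff i<j,$$

$$u\sqsubset\beta_i\iff u\in D_{t_i},\qquad \beta_j\sqsubset v\iff d_j\le\mathsf{lev}(v).$$

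Suppose $u\sqsubset\beta_i$, $i\le j$ and $\beta_j\sqsubset v$. Then $u\in D_{d_j}$, so $u\prec a_{d_j}\preceq v$. Taking $u=v$, we also see that $\beta_j\sqsubset v\sqsubset\beta_i$ forces $j<i$. The other cases of transitivity follow from the monotonicity of times, deadlines and levels, and from the downward closure of the $D_t$. Hence $\sqsubset$ is a strict partial order.

It contains every edge that generates $\mathsf{hb}(Z)$:

- For $\mathsf{sb}$ and the initial writes, use $\mathsf{call}\in D_0$ and $\mathsf{lev}(\mathsf{ret})=N+1$.
- For $\mathsf{rf}$, use (D3) and the construction.
- For the fence order, use (S4) and (D2).

This proves ACYC and the stated inclusion.

*Coherence.* Let $u\sqsubset a$, where $u$ is a write to the variable $x$ of $a$. We show that $u\le_{\mathsf{mo}}\mathsf{org}(a)$ in $Z$.

1. *Neither belongs to $B$.* Use COH in $Y$. The origin of $a$ is unchanged, or is a store inserted at its old origin.
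2. *Both belong to $B$.* Use (S1) and (S2).
3. *Only $a=\beta_i$ belongs to $B$.* Then $u\in D_{t_i}$. If $a$ is a store and $x\notin P$, then $u\prec a_{d_i}=w(z_i,x)$, and COH in $Y$ suffices. If $a$ is a load and $x\notin P$, then $a$ is not local, so $\mathsf{last}(t_i,x)$ is external. For such a load, and whenever $x\in P$, (D3) and (S1) give $u\le_{\mathsf{mo}}w(\mathsf{last}(t_i,x),x)\le_{\mathsf{mo}}w(z_i,x)$.
4. *Only $u=\beta_j$ belongs to $B$.* Put $c=\mathsf{lev}(a)\ge d_j$. In $Y$ we have $w(z_j,x)\le_{\mathsf{mo}}w(\mathsf{last}(c,x),x)\prec a$. If the origin of $a$ in $Y$ is strictly after $w(z_j,x)$, we are done. Otherwise $a$ reads $w(z_j,x)$ in $Y$. In $Z$ it then reads $\beta_j$ or a later store in the same slot.

*Atomicity.* Only LL-SC pairs on variables in $V\setminus P$ need checking. On these variables, stores are inserted only at own writes. If the LL read a non-own write, nothing is inserted between that write and the SC. If it read $a_z$, then its level is at least $z$, and every store inserted at $a_z$ has deadline $z$. So the LL now reads the last of these stores, which directly precedes the SC. ∎

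*Proof of Theorem 1.* Let $X$ be an execution of $C(B_1)$, where $C$ is a $P$-context. If $X$ does not reach the hole, it is also an execution of $C(B_2)$. Otherwise Lemma 7 gives a describing trace $T\in\mathsf{Tr}(B_1)\subseteq\mathsf{Tr}(B_2)$. Lemma 8 then gives an execution of $C(B_2)$ that matches $X$. ∎

## B Proof of Theorem 2 (full abstraction)

Fix a trace $T$ and a bound $n$ on the number of actions in a run of either block. We construct a context that can finish without error exactly when the block has a schedule on $T$.

### B.1 The test sequence

We first write down a sequence of actions. Each has one of four *roles*: writer, ruler, block or observer. Every read is given the value of the latest preceding write to its variable. The sequence is divided into *stages*.

In stage 0, the writer stores $\mu(x)$ to each $x\in V$, and $\mathsf{call}$ follows. For $1\le t\le N$, stage $t$ depends on the letter $e_t$:

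| Letter | Actions, in order |
|---|---|
| $\mathsf{env}(x,v)$, $x\in P$ | a *ramp* for $(x,v)$; writer store of $v$; ruler load of $x$ |
| $\mathsf{st}(x,v)$, $x\in P$ | a ramp for $(x,v)$; own store of $v$ |
| $\mathsf{env}(x,v)$, $x\notin P$ | writer LL of $x$; writer SC of $v$ |
| $\mathsf{st}(x,v)$, $x\notin P$ | observer SC to $x$ of a value other than $v$; own store of $v$; observer LL of $x$ |
| $\mathsf{fc}$ | writer fence; own fence; observer fence |

A ramp for $(x,v)$ consists of $n+1$ ruler stores to $x$, each followed by an observer load of $x$. The stores alternate between two values, and the last one differs from $v$.

Stage $N+1$ begins with $\mathsf{ret}$. The own actions, $\mathsf{call}$ and $\mathsf{ret}$ have the block role. We complete the sequence as follows.

- Each checkpoint stage ends with $n+2$ *rounds*. In a round, the observer loads every variable of $V$.
- For each $x\notin P$, a writer LL of $x$ is inserted directly after the last writer write to $x$. An observer SC to $x$ is appended after stage $N+1$.
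- If $T$ has no $\mathsf{fc}$, a ruler fence is appended.

Pair each SC with the latest preceding LL on its variable. No write to that variable lies between them. Let $w(z,x)$ be the writer write or own store to $x$ in stage $z$.

Order the roles by

$$\text{writer}<\text{ruler}<\text{observer},\qquad\text{writer}<\text{block}<\text{observer},$$

with ruler and block incomparable. Put $u\prec_T v$ if $u$ precedes $v$ in the sequence and the role of $u$ is at most that of $v$. This is a strict partial order. It relates each write to its readers, each LL to its SC, and the fences in sequence order.

### B.2 Context construction

The members of the sequence other than the own actions are called *nodes*. For each node $v$, take fresh variables $\mathit{start}_v$ and $\mathit{done}_v$. The *fragment* of $v$ does the following.

1. For every node $u\prec_T v$, check that $\mathit{done}_u=1$.
2. Store 1 to $\mathit{start}_v$.
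3. Perform $v$, checking the value of a read or the success of an SC. This step is empty for $\mathsf{call}$ and $\mathsf{ret}$.
4. For every node $u\not\preceq_T v$, check that $\mathit{start}_u=0$.
5. Store 1 to $\mathit{done}_v$.

A failed check stores to an observable variable $\mathit{err}$. An execution with no such store is *error-free*.

The context $C_T$ runs each fragment in a thread of its own, with two exceptions. First, the fragments of an LL and its SC run in sequence in one thread. Second, one thread runs the fragment of $\mathsf{call}$, sets the locals to $\sigma$, runs the hole, checks the locals against $\sigma'$, and runs the fragment of $\mathsf{ret}$. The locals can be checked in place, one at a time. This is a $P$-context.

**LEMMA 9 (CONSTRUCTION).** *$C_T$ has an error-free open execution described by $T$.*

*Proof.* Replace each node of $\prec_T$ by the chain of actions in its fragment. Put the marker $\mathsf{call}$ at the end of its chain, and the marker $\mathsf{ret}$ at the start of its chain. Add the initial writes below everything else. Take the resulting order as $\prec$.

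On $V$, let $\mathsf{mo}$ follow the test sequence, and let each read take the latest preceding write. The checks in step 1 read the stores of step 5. The checks in step 4 read initial writes, which is coherent because $u\not\preceq_T v$. All the axioms hold and all checks succeed.

For $t\le N$, let $D_t$ contain the initial writes, the own actions and the fragments of writer and block nodes, up to and including the member of the sequence that realises letter $t$. For $t=0$, stop at $\mathsf{call}$. Let $D_{N+1}$ be the set of strict predecessors of $\mathsf{ret}$. Then (D1)–(D3) hold. ∎

**LEMMA 10 (RECOVERING A SCHEDULE).** *Let $B$ be a block without LL-SC whose runs have at most $n$ actions. If $C_T(B)$ has an error-free execution, then $T\in\mathsf{Tr}(B)$.*

*Proof.* Let $\beta_1\dots\beta_m$ be the actions of $B$ in this execution. The run has the local states $\sigma,\sigma'$ of $T$.

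*The order on nodes.* For nodes $u$ and $v$:

**(a)** If $u\ \mathsf{hb}\ v$, then $u\prec_T v$. Otherwise the check of $\mathit{start}_u$ after $v$ would violate COH.

**(b)** If $u\prec_T v$, $u\ne\mathsf{call}$ and $v\ne\mathsf{ret}$, then $u\ \mathsf{hb}\ v$. This follows from the check of $\mathit{done}_u$.

Every $\beta_i$ lies between $\mathsf{call}$ and $\mathsf{ret}$, so (a) gives:

**(c)** No $\beta_i$ happens before a writer or ruler node. No ruler or observer node happens before a $\beta_i$.

We also have:

**(d)** On each $x\in V$, $\mathsf{mo}$ orders the context writes as in the test sequence.

For consecutive context writes, (d) follows from (b) and COH, except when the last store $g$ of a ramp is followed by a writer store $w$. In that case consider the ruler load after $w$. By (a)–(c), the $\mathsf{mo}$-greatest write in its past is $g$ or $w$, and both are in its past. It returns the value of $w$, which differs from that of $g$. So $g<_{\mathsf{mo}}w$.

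*Times and deadlines.* The actions of $B$ that happen before an observer node form a prefix of the run. The length of this prefix is nondecreasing along the observer nodes, and lies between 0 and $n$.

At a checkpoint $c$, two consecutive rounds must therefore end with the same length, which we call $\lambda(c)$. Every load in the later of these two rounds happens after exactly the first $\lambda(c)$ actions of $B$. We call this the *steady round*. The function $\lambda$ is nondecreasing, and $\lambda(N+1)=m$.

Let $d_i$ be the least checkpoint $c$ with $i\le\lambda(c)$. Let $t_i$ be the greatest stage of a writer write or writer fence that happens before $\beta_i$. Both are nondecreasing in $i$. That writer action happens before an observer load of stage $d_i$, so $t_i\le d_i$ by (a).

*Slots.* For a letter $z$ on $x$, let $b_z$ be the last context write to $x$ that precedes $w(z,x)$ in the test sequence. If $z$ is own, then the value of $b_z$ differs from the value of slot $z$.

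Say that a write $u$ to $x$ has *reached* slot $z$ if either $z$ is external and $w(z,x)\le_{\mathsf{mo}}u$, or $z$ is own and $b_z<_{\mathsf{mo}}u$. By (d), reaching a slot implies reaching all smaller ones.

Let $z_i$ be the greatest slot reached by $\mathsf{org}(\beta_i)$. It exists because $w(0,x_i)$ happens before $\mathsf{call}$. By COH, the slots of the accesses to one variable are nondecreasing.

*Upper bound for stores to $x\in P$.* Let $\beta_i$ be such a store. We show that $z_i\le\mathsf{last}(d_i,x)$. This is trivial if there is no letter on $x$ after $d_i$. Otherwise let $t$ be the first such letter.

The $n+1$ observer loads in the ramp of stage $t$ happen after $\beta_i$. Their values alternate, so their origins increase strictly in $\mathsf{mo}$. Since $B$ has at most $n$ stores, one of these origins is a context write $u$. By COH, (a) and (d), we have $\beta_i<_{\mathsf{mo}}u\le_{\mathsf{mo}}b_t$. Hence $\beta_i$ has not reached $t$.

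*Stores to $x\notin P$.* Let $\beta_i$ be such a store. We show that $z_i=d_i$. Let $s_1<\dots<s_p$ be the own slots of $x$. Let $h_0,\dots,h_p$ be the observer SCs on $x$, so that $h_{j-1}=b_{s_j}$.

By (a)–(d), each writer LL reads the preceding writer write. By ATOM, the writer writes to $x$ and $h_0$ are therefore consecutive in $\mathsf{mo}$. The store $\beta_i$ happens after $w(0,x)$ and before $h_p$. So it lies between $h_{j-1}$ and $h_j$ in $\mathsf{mo}$ for some $j\ge1$, and $z_i=s_j$.

The $\mathsf{mo}$-predecessor of $h_j$ is $\beta_i$ or a later store of $B$. By ATOM, the observer LL of stage $s_j$ reads it. Hence $d_i\le s_j$. If $d_i<s_j$, then $\beta_i$ would happen before $h_{j-1}$, contradicting COH. So $d_i=s_j$.

*Condition (S3).* Let $c$ be a checkpoint, and put $z=\mathsf{last}(c,x)$. Consider the load of $x$ in the steady round at $c$. The $\mathsf{mo}$-greatest context write to $x$ in its past is $g=w(z,x)$ if $z$ is external, and $g=b_z$ if $z$ is own.

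The stores of $B$ in its past are those with deadline at most $c$. By the two preceding steps, those to $x$ have slots at most $z$. Such a store is $\mathsf{mo}$-after $g$ exactly when its slot is $z$.

If there is such a store with slot $z$, the load reads the latest one, which therefore has value $\mathsf{mem}(c,x)$. If $z$ is own there must be one, since $b_z$ has a different value.

*Lower bound in (S1).* Put $z=\mathsf{last}(t_i,x_i)$. If $z$ is external, then $w(z,x_i)$ happens before $\beta_i$ by (b), so $z_i\ge z$.

If $z$ is own, then $z<t_i$, because the stage of an $\mathsf{st}$ letter has no writer write or fence. By (S3), some store $\beta_j$ to $x_i$ has slot $z$ and $d_j\le z<t_i\le d_i$. Thus $j<i$, and again $z_i\ge z$.

*Loads.* Suppose that a load $\beta_i$ reads a store of $B$. By COH, this is the latest earlier store to $x_i$. The two have the same slot, so the load is local and inherits the upper bound in (S1).

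Otherwise, by (c), the load reads $w(z,x_i)$ for an external slot $z\le t_i$. Then $z_i=z$, and the lower bound gives $z=\mathsf{last}(t_i,x_i)\le\mathsf{last}(d_i,x_i)$. Earlier stores of $B$ to $x_i$ are $\mathsf{mo}$-before $w(z,x_i)$, so they have smaller slots. This proves (S2) and completes (S1).

*Fences.* A fence $\beta_i$ is $\mathsf{hb}$-comparable with every context fence. By (c), there is then no ruler fence, so $T$ has an $\mathsf{fc}$ at some position $f$. Again by (c), $\beta_i$ happens after the writer fence and before the observer fence. Thus $f\le t_i\le d_i\le f$, which completes (S4). ∎

*Proof of Theorem 2.* Let $T\in\mathsf{Tr}(B_1)$. By Lemmas 9 and 8, $C_T(B_1)$ has an error-free execution. Since $\mathit{err}$ is observable and $B_1\preccurlyeq^P B_2$, so does $C_T(B_2)$. Lemma 10 gives $T\in\mathsf{Tr}(B_2)$. ∎

## C Proof of Theorem 3 (finiteness)

When deleting a loop, we keep the original numbers of the surviving positions. The function $\mathsf{mem}$ is unchanged at those positions.

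**LEMMA 11 (INSERTING A LOOP).** *Let $T'$ be obtained from $T$ by deleting a loop $(s,s']$. A run with a schedule on $T'$ has one on $T$.*

*Proof.* Keep all times and deadlines. Only the variables $x$ written in the loop need attention.

In $T$, put $h=\mathsf{last}(s,x)$ and $h'=\mathsf{last}(s',x)$. These slots have the same value, and $h'$ is external. At surviving positions, $\mathsf{last}(t,x)$ differs between the two traces only if $t>s'$ and it equals $h$ in $T'$. It then equals $h'$ in $T$.

Among the accesses to $x$ with slot $h$, find the first that either has time greater than $s'$, or is a store with deadline greater than $s'$. If it exists, call it and all subsequent accesses to $x$ with slot $h$ *late*. Move the late accesses to slot $h'$.

Every late access has deadline greater than $s'$. Every access with slot $h$ and time greater than $s'$ is late. So (S1) is preserved. If $x\notin P$, then $h$ is external and holds no stores, so (S4) is preserved.

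For (S3), checkpoints up to $s$ involve no late store. Consider a later checkpoint whose last slot is now $h'$. If it involves any late stores, then the latest of them is the same store that (S3) constrained in $T'$. If it involves none, nothing is required.

For (S2), the only changed case is a late load $\beta_i$ with no late store before it. Then $t_i>s'$, and $\mathsf{last}(t_i,x)=h'$ in $T$. It remains to show that $\beta_i$ returns the value of $h$.

This is immediate if $\beta_i$ was not local. Otherwise it read a store $\beta_j$ that is not late, so $d_j\le s$. By (S1), $\mathsf{last}(d_j,x)=h$. Every later store to $x$ with slot $h$ follows $\beta_i$, and so has deadline greater than $s'$. Applying (S3) at $d_j$ shows that $\beta_j$ has the value of $h$. ∎

**LEMMA 12 (DELETING A LOOP).** *Put $M=|\mathsf{Val}|^{|V|}$. Suppose that a run with at most $n$ actions has a schedule on a trace $T$ with at least $(3n+2)M$ letters. Then it has a schedule on a trace obtained from $T$ by deleting a loop.*

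*Proof.* Mark the following positions:

- every $t_i$ and every $z_i$;
- for each store $\beta_i$, the next letter on $x_i$ after $z_i$, if there is one;
- the $\mathsf{fc}$ letter, if there is one.

At most $3n+1$ letters are marked. By (S3), they include all $\mathsf{st}$ letters. The unmarked letters form at most $3n+2$ intervals, so some interval has at least $M$ letters. Two of the memories along it coincide, which gives an unmarked loop. Delete this loop and keep the schedule.

The value $\mathsf{last}(t,x)$ can only decrease, and it does not fall below a marked slot of $x$ that is at most $t$. So (S1), (S2) and (S4) still hold.

Suppose that $\mathsf{last}(c,x)$ decreases to $z$ at a checkpoint $c$. Then the next letter on $x$ after $z$ was deleted, so no store to $x$ has slot $z$. In particular, $z$ is external. Hence (S3) holds as well. ∎

*Proof of Theorem 3.* Lemma 11 gives upward closure. Deleting a loop shortens a trace, so every member of $\mathsf{Tr}(B)$ lies above a minimal one. Lemma 12 bounds the length of the minimal traces. Membership in $\mathsf{Tr}(B)$ can be decided by enumerating runs and schedules, so $[\![B]\!]$ is computable. ∎

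## D Proofs of Theorems 5 and 6 (complexity)

### D.1 Upper bounds

Take $V$ and $\mathsf{LVar}$ to be the variables mentioned by the blocks, adding one if either set would be empty. Other local variables pass through both blocks unchanged. Let $n$ bound the length of runs.

By Theorems 1–3, refinement fails exactly when $\mathsf{Tr}(B_1)\setminus\mathsf{Tr}(B_2)$ contains a trace with $N<(3n+2)|\mathsf{Val}|^{|V|}$ letters. Guess such a trace. Each block has at most $|\mathsf{Val}|^n$ runs from $\sigma$, and each run has at most $(N+2)^{3n}$ candidate schedules. All of these can be checked in exponential time. So invalidity is in NEXPTIME.

If $|V|$ is bounded, then traces, runs and schedules have polynomial size. Invalidity says that there is a trace with a scheduled run of $B_1$ such that all candidates for $B_2$ fail. This is in $\Sigma_2^p$.

### D.2 Blocks that only load

Take $P=\emptyset$. A run consisting of loads has a schedule on $T$ exactly when its local states agree with those of $T$, the trace has no $\mathsf{st}$ letter, and there are nondecreasing times $t_i$ such that $\beta_i$ returns $\mathsf{mem}(t_i,x_i)$. For sufficiency, give every load the deadline $N+1$.

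The blocks below treat every nonzero value as 1. Each computes a bit $r$ from its loaded values and initial locals, and then sets all other writable locals to 0. Local assignments and conditionals can evaluate a Boolean circuit with linear overhead.

### D.3 Hardness for coNEXPTIME

We use the following result [12, 10]. Given a circuit defining the edges of an undirected graph $G$ on $\{0,1\}^k$, it is NEXPTIME-complete to decide whether $G$ is 3-colourable.

*A long path.* Let $\Gamma_0$ consist of the empty string. Define the sequence $\Gamma_j$ of strings in $\{0,1\}^{2j}$ as the concatenation of

$$00\cdot\Gamma_{j-1},\qquad 10\cdot(\text{last member of }\Gamma_{j-1}),\qquad 11\cdot(\Gamma_{j-1}\text{ reversed}).$$

Let $\Gamma$ be the concatenation of

$$00\cdot(\text{first member of }\Gamma_k),\qquad 10\cdot\Gamma_k,\qquad 11\cdot(\text{last member of }\Gamma_k).$$

Induction gives the following facts.

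- $\Gamma$ has $2^{k+1}+1$ members. It is an *induced path*: two members differ in exactly one bit if and only if they are consecutive.
- $\Gamma$ contains every string in $10\cdot\{00,11\}^k$. We call these strings *addresses*, and identify them with the vertices of $G$. Each address is immediately preceded by a non-address.
- Membership in $\Gamma$ has a circuit of size $O(k)$. Here we use that, for $j\ge1$, the last member of $\Gamma_j$ is $110\dots0$.

Use $2k+2$ *path variables* to hold a string, and call the first two $x_s$ and $x_e$. Only the first member of $\Gamma$ has $x_s=0$, and only the last has $x_e=1$. Two further variables hold bits whose sum is a *colour* in $\{0,1,2\}$.

A *scan* loads the path variables from left to right, then the two colour variables, and then the path variables from right to left. It is *consistent* if both loads of each path variable agree. In that case it *reports* the string and the colour that it loaded.

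**LEMMA 13 (SCANS).** *Suppose that, along a trace, the path variables move along $\Gamma$ without reversing direction. Then a consistent scan reports the string that is held throughout the interval between its two colour loads.*

*Proof.* During a movement in one direction along $\Gamma$ or $\Gamma_j$, each of the two leading bits changes at most once. Both loads of such a bit agree, so the bit is constant between them. Between the two inner loads of the leading pair, that pair therefore equals the reported one.

While the leading pair is constant, the remaining bits stay fixed or move in one direction along the next smaller path. The remaining loads of the scan lie in this interval. The claim follows by induction on the number of pairs. ∎

*The blocks.* $B_1$ loads $x_s$ and then $x_e$. It sets $r=1$ exactly when it obtains 0 and then 1.

$B_2$ loads $x_s$, performs two scans, and loads $x_e$. It sets $r=1$ exactly when its first load returns 0, its last load returns 1, and the scans find a *fault*. A fault means that both scans are consistent and one of the following holds:

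- the first scan reports a string outside $\Gamma$;
- the scans report two addresses that are adjacent in $G$, with equal colours.

Both blocks have polynomial size. We claim that $B_1\preccurlyeq_{\mathsf{bl}}B_2$ if and only if $G$ is not 3-colourable.

Suppose that $G$ has a proper colouring. Take a trace that walks once along $\Gamma$. Let it change the colour variables only at non-addresses, so that each address is accompanied by its colour. On this trace $B_1$ can end with $r=1$. By Lemma 13, $B_2$ cannot find a fault. Theorem 2 shows that refinement fails.

Suppose that $G$ has no proper colouring. Let $T\in\mathsf{Tr}(B_1)$, with the loads of $B_1$ at times $t_1\le t_2$. Schedule the first and last loads of $B_2$ at these times. If $B_1$ ends with $r=0$, then so does $B_2$, wherever between $t_1$ and $t_2$ its scans are placed. So assume that $r=1$.

- If the string at some time in $[t_1,t_2]$ lies outside $\Gamma$, schedule both scans entirely at that time. They find a fault.
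- Otherwise, the strings at $t_1$ and $t_2$ are the two ends of $\Gamma$. Each letter changes at most one bit, and $\Gamma$ is induced, so the trace visits every member of $\Gamma$ in between. Give each address the colour present at its first visit in this interval. Some edge of $G$ is monochromatic. Schedule one scan at each of the two corresponding times, in temporal order. They find a fault.

Thus $T\in\mathsf{Tr}(B_2)$, and Theorem 1 gives refinement. This proves coNEXPTIME-hardness. ∎

*Proof of Theorem 6.* Apply the construction to the graph with no edges. The blocks have $O(k)$ instructions, and refinement fails.

The argument above shows that every trace in $\mathsf{Tr}(B_1)\setminus\mathsf{Tr}(B_2)$ visits all of $\Gamma$. It therefore has at least $2^{k+1}$ $\mathsf{env}$ letters.

Now take an execution of $C(B_1)$ with fewer than $2^{k+1}$ context writes. If it does not reach the hole, it matches itself. Otherwise Lemma 7 gives a describing trace with fewer than $2^{k+1}$ $\mathsf{env}$ letters. This trace lies in $\mathsf{Tr}(B_2)$, and Lemma 8 gives the matching execution. ∎

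### D.4 Hardness for $\Pi_2^p$ with one shared variable

Deciding the truth of $\forall a\,\exists b\,\varphi(a,b)$, for a Boolean formula $\varphi$, is $\Pi_2^p$-complete [13]. Let $b$ have $k$ bits, and let $a$ be given by the initial values of local variables.

$B_1$ loads $x$ exactly $2k+2$ times. It sets $r=1$ exactly when it obtains $(01)^{k+1}$.

$B_2$ loads $x$ exactly $k+2$ times. It sets $r=1$ exactly when it obtains a string $01b$ for which $\varphi(a,b)$ holds.

On any trace without $\mathsf{st}$ letters, $B_2$ can end with $r=0$ by performing all its loads at time 0. On a trace where $B_1$ ends with $r=1$, $B_2$ can load $01b$ for every $b$, since this string is a subsequence of $(01)^{k+1}$. Such traces exist for every $a$.

So $\mathsf{Tr}(B_1)\subseteq\mathsf{Tr}(B_2)$ holds exactly when $\forall a\,\exists b\,\varphi(a,b)$ is true. With Theorems 1 and 2, this completes the proof of Theorem 5. ∎
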